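# Near-Minimax Regret for Neural-Linear Bandits with General Encoders and I.I.D. Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural-linear bandit maps each context to $p$ latent features through an unknown encoder, and scores each of $K$ arms with an unknown linear head. We study how much regret is saved by sharing the encoder. For i.i.d. contexts from a known but arbitrary distribution, we prove the bound $\widetilde O\big(p^3\sqrt{T(M+K\min\{M,\sqrt d\})}\big)$, where $M$ is the metric entropy of the encoder class and $d$ is its effective dimension. For fixed $p$ and every $M\le d$, this is optimal up to logarithms in the worst case over classes and distributions. In the same setting, linear and kernel encoders can serve $\sqrt d$ arms at the minimax rate of two arms. In contrast, fixed-depth ReLU encoders with $W$ parameters have minimax regret $\widetilde\Theta(\min\{T,\sqrt{KWT}\})$ for fixed $p$, whether or not the distribution is known. The algorithm alternates online probing with polylogarithmically many offline phases. These phases use exhaustive search, so the results are statistical rather than computational.

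**Keywords:** Contextual bandits · Representation learning · Neural networks · Minimax regret

## 1 Introduction

Contextual bandit problems often combine complex contexts with many arms. Neural-linear methods [13] handle them by compressing the context to a few features and fitting a linear head for each arm. The hope is that the expensive part of the model is learned once, after which each additional arm is cheap.

Chen, Xie, Liu and Zhao [1] proposed InLUCB, which alternates offline training of the encoder with online exploration of a single head. Their regret bound contains the uniform error of the trained encoder, which they leave uncontrolled for non-linear encoders. Behind their work is a basic question: what does a low-dimensional representation save when it must be learned during the run? A single head can be absorbed into the encoder. We therefore study the architecture of [13], with a shared context and one head per arm.

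Let $M$ be the metric entropy of the encoder class and $d$ its effective dimension (Sect. 3). If the heads are known, regret $\widetilde O(\sqrt{pMT})$ is attainable [22]. If the encoder is known, $\widetilde O(\sqrt{pKT})$ is attainable [2]. When both are unknown and the context distribution is arbitrary, the best general bounds we know of are $\widetilde O(\sqrt{KT(M+Kp)})$, from regression [4,14], and $\widetilde O(\sqrt{KdT})$, from treating the arms separately [2,16]. Both charge every arm for the whole encoder.

The obstacle is that regression controls the error averaged over arms, whereas regret depends on the largest error. That error can sit on one arm per context, and on different arms for different contexts. Even testing the mean squared error of every arm does not reveal it.

**Contributions.** We work with i.i.d. contexts. **(1)** We give a framework, *interconnected neural-linear auditing* (InLAudit), that finds context–arm pairs on which the largest error of a fitted model is small, without having to learn that error (Sect. 4). **(2)** For a known context distribution and any encoder class, we prove regret $\widetilde O\big(p^3\sqrt{T(M+K\min\{M,\sqrt d\})}\big)$. No diversity, gap or conditioning assumption is needed. The bound $\widetilde O(p^3\sqrt{KMT})$ also holds for an unknown distribution, given a net of the class (Theorem 1). **(3)** For fixed $p$, we prove a worst-case lower bound that matches up to logarithms (Theorem 2). We deduce minimax rates for linear, kernel and ReLU encoders (Corollary 1).

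## 2 Related Work

**Neural Contextual Bandits.** NeuralUCB [21] and last-layer exploration [19] have guarantees for wide networks in the tangent-kernel regime. Those analyses do not exploit low rank across heads. Tirinzoni et al. [15] prove a lower bound for representation learning in which the features may depend arbitrarily on the arm. Our lower bounds use one scalar feature shared by all arms.

**Low-Rank Models.** Yang et al. [20] obtain regret additive in the encoder and head sizes for multi-task bandits under distributional assumptions. There the task determines the head, whereas our learner chooses it. Lee et al. [10] and Jedra et al. [6] study low-rank rewards on a finite set of $S$ contexts. The latter obtain regret of order $(S+K)^{3/4}\sqrt T$ for incoherent, well-conditioned matrices of fixed rank.

**Testing and Compression.** A $d$-dimensional regression signal can be detected with order $\sqrt d$ samples [5]. Closest to our work, Kong, Valiant and Brunskill [8] show that order $K\sqrt d$ samples are necessary and sufficient, up to logarithms, to estimate the optimal *value* of a linear bandit with Gaussian contexts of known covariance. They do not learn a policy. Our quadratic estimators and lower bounds build on these ideas. The scan in Sect. 4 is the online coreset rule of Woodruff and Yasuda [18]. Describing a large set by a short list follows the container method [7], and our leverage trimming is in the spirit of [3].

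## 3 Problem Formulation and Background

**Problem Setting.** There are $K\ge2$ arms and $T\ge3$ rounds. In round $t$ the learner sees an independent context $x_t\sim P$ and pulls an arm $a_t$. It receives a reward in $[-1,1]$ with conditional mean $\mu(x_t,a_t)$, where
$$\mu(x,a)=f_\star(x)^\top\theta_a .$$
The unknown encoder $f_\star$ belongs to a known class $\mathcal F$ of maps into the unit ball of $\mathbb R^p$. The unknown heads satisfy $\|\theta_a\|\le1$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_a\mu(x_t,a)-\mu(x_t,a_t)\Big).$$

**Complexity of the Encoder.** We use two upper bounds, both at least 1.

- *Metric entropy $M$.* The learner has a net $\mathcal F_0\subseteq\mathcal F$ with $\ln|\mathcal F_0|\le M$. Every $f\in\mathcal F$ has some $f'\in\mathcal F_0$ with $\mathbb E_P\|f-f'\|^2\le M/T$.
- *Effective dimension $d$.* The learner has a square-integrable map $\phi$ into a separable Hilbert space. Every $f\in\mathcal F$ equals $Q\phi$ for some $Q$ with $\|Q\|_{\rm op}\le1$. With $\Sigma=\mathbb E_P\,\phi\phi^\top$, we require $\operatorname{tr}[\Sigma(\Sigma+I/T)^{-1}]\le d$. If no such map is given, set $d=\infty$.

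If the coordinates of all encoders lie in a $d$-dimensional function space, an $L_2(P)$-orthonormal basis of that space serves as $\phi$.

**Standard Tools.** The symbols $\lesssim$, $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide constants and powers of $\ln T$. "With high probability" (w.h.p.) means with probability at least $1-T^{-c}$, where $c$ is a sufficiently large constant. Besides the Chernoff, Bernstein and VC inequalities, we use the following facts for $n\le T$ i.i.d. samples.

- **(F1)** Let the labels and a finite class $\mathcal G$ take values in $[-1,1]$, and let $g$ be the regression function. W.h.p., least squares satisfies $\|\hat g-g\|_{L_2}^2\lesssim\min_{g'\in\mathcal G}\|g'-g\|_{L_2}^2+(1+\ln|\mathcal G|)/n$. This is Bernstein's inequality with a union bound.
- **(F2)** For $1\le t\le n/16$, median-of-means estimates the mean of a variable of variance $\sigma^2$ within $O(\sigma\sqrt{t/n})$, with probability at least $1-e^{-t}$ [11].
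- **(F3)** For $t\ge1$, a convex $L$-Lipschitz function of independent signs exceeds its mean by at most $O(L\sqrt t)$, with probability at least $1-e^{-t}$ [17].
- **(F4)** If $\mathbb EYY^\top\preceq vI$ and $\|Y\|^2\le b$, then w.h.p. $\|\sum_iY_iY_i^\top\|_{\rm op}\lesssim nv+b$, regardless of dimension [12].

## 4 The Interconnected Neural-Linear Auditing Framework

Put
$$\tau=\min\{M+p,\sqrt d\},\qquad C=p^4M+p^5K\tau .$$
We aim for regret $\widetilde O(\sqrt{CT})$, so we may assume $C\le T$. The learner randomly rounds rewards to $\pm1$, preserving their means. Let $\Theta$ be a $T^{-2}$-net of the unit ball of $\mathbb R^p$ with $|\Theta|\le(3T^2)^p$. Moving the heads to $\Theta$ changes the law of the run by at most $1/T$ in total variation, and the regret by $O(1)$. We therefore assume $\theta_a\in\Theta$.

A *pattern* assigns a set of arms $A(x)$ to each context. The main subroutine, Certify, receives a set $U$ of contexts, a budget $n\le P(U)T$, and a pattern with $D/2<|A(x)|\le D$ on $U$, where $D$ is a power of two. It uses only rounds whose context is in $U$. Inside a call, $\mathbb E$ refers to $x\sim\nu=P(\cdot\mid U)$.

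Let $X_a=\{x\in U:a\in A(x)\}$. Arms with $\nu(X_a)\le D/(4K)$ contribute at most $D/4$ to $\mathbb E|A(x)|$. Grouping the other arms dyadically gives a set $J$ and a power of two $H\ge1$ such that
$$\frac1{2H}<\nu(X_a)\le\frac1H\quad(a\in J),\qquad HD\le4K,\qquad \frac{HD}{4\log_2(8K)}\le|J|\le2HD.\tag{1}$$

**Online Exploration.** The *levels* are $m=1,2,4,\dots,D$. The random set $S_m$ contains each arm independently with probability $1/m$, so $S_1=[K]$. Let $\gamma_m=m/(c_1D\ln T)$ for a large constant $c_1$.

A *level-$m$ probe* is a round in which each arm of $A(x)\cap S_m$ is selected with probability $\gamma_m$, provided that there are at most $1/\gamma_m$ such arms. If no arm is selected, the learner pulls any arm of $A(x)$ and discards the reward. Higher levels thus examine fewer arms more closely.

**Offline Representation Learning.** Fit $\hat\mu(x,a)=\hat f(x)^\top\hat\theta_a$ by least squares over $\mathcal F_0\times\Theta^K$, using $n$ level-1 probes. The *offline error* has low rank:
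$$\epsilon_a(x):=\mu(x,a)-\hat\mu(x,a)=u(x)^\top w_a,$$
where $u=(f_\star,\hat f)$ and $w_a=(\theta_a,-\hat\theta_a)\in\mathcal V:=\Theta\times(-\Theta)$.

To *scan* a sequence of vectors in $\mathcal V$, start with $V=I/(2T)$. *Keep* the next vector $v$ if $v^\top V^{-1}v>1$, and in that case add $vv^\top$ to $V$. Each kept vector at least doubles $\det V$, so keeping $j$ vectors implies $2^j\le(1+2jT)^{2p}$. Hence, for an integer $\rho$ of order $p\ln T$,
$$\text{at most $\rho$ vectors are kept, and at the end $vv^\top\preceq V$ for every scanned $v$.}\tag{2}$$
Set
$$l=8H\rho^2\log_2(2D),\qquad \alpha=\rho/l,\qquad h=\big\lceil l\log_2(2D)\ln(1+K|\mathcal V|)+c_1\ln T\big\rceil .$$
Then $H\le l\le h\lesssim\rho^3H$.

**Offline Auditing.** The next lemma, proved in Appendix B, measures the offline error on regions of the context space.

**Lemma 1.** *Let $n\ge C$. There are known sets $X_a^\circ\subseteq X_a$, independent of the probes and the sets $S_m$, with $\nu(X_a\setminus X_a^\circ)\le1/(8H)$ and the following properties.*

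*(i) Let $e_a=\mathbb E[1_{X_a^\circ}\epsilon_a^2]$. From $2n$ fresh level-1 probes one can compute $\hat e_a\ge0$ such that w.h.p. $|\hat e_a-e_a|\le e_a/2+\widetilde O(D\tau/n)$ for all $a$.*

*(ii) Call $R=(R_a)_{a\in S_m}$ a level-$m$ weighting if $0\le R_a\le1_{X_a^\circ}$, at most $h$ components are nonzero, and its size $\sum_a\mathbb ER_a$ is at most $\rho/m$. Put $\Psi(R)=\sum_a\mathbb E[R_a\epsilon_a^2]$. Fix a family of $\exp(\widetilde O(\rho hm))$ such weightings, which may depend on the sampled arm sets. From $2n$ fresh level-$m$ probes one can compute estimates such that w.h.p., throughout the family,*
$$|\hat\Psi(R)-\Psi(R)|\le\Psi(R)/2+\eta/m.\tag{3}$$
*Here $\eta$ is known and $1/T\le\eta\lesssim\rho^3K\tau/n$.*

Let $J^\circ$ consist of the $\lceil|J|/2\rceil$ arms of $J$ with the smallest $\hat e_a$. Put $A^\circ(x)=\{a\in J^\circ:x\in X_a^\circ\}$.

A *list* $L$ is a sequence of pairs $(a,v)\in J^\circ\times\mathcal V$ with distinct arms. It is *truthful* if $v=w_a$ in every pair. To scan a list on a pattern at $x$, scan the vectors of those arms that the pattern contains at $x$. Write $V_L(x)$ and $\mathrm{kept}_L(x)$ for the final matrix and the kept arms on the pattern $A^\circ$.

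Call $v\in\mathcal V$ *typical* for $(L,a)$ if
$$\nu\{x\in X_a^\circ:v^\top V_L(x)^{-1}v>1\}\le\alpha .$$
Scan all typical vectors in a fixed order, and call the kept ones the *representatives* of $a$. The *container* of $L$ is the pattern
$$B_L(x)=\{a\in A^\circ(x):v^\top V_L(x)^{-1}v\le1\text{ for every representative $v$ of $a$}\}.$$

A *proposal* consists of one list $L_m$ of length at most $l$ for each level. Its pattern is $B=\bigcap_mB_{L_m}$. It is *admissible* if the arms of $L_m$ lie in $S_m$ for every $m$. The audit checks whether the errors of these few listed arms dominate the errors on $B$.

A *level-$m$ witness* for an admissible proposal is a list $L'$ of length at most $8hm$, together with a set $J'\subseteq S_m$ of at most $h$ of its arms. It defines
$$R_a(x)=1\{a\in J'\text{ and $a$ is kept when $L'$ is scanned on $B$ at $x$}\},$$
and we require $R$ to have size at most $\rho/m$. Its companion is
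$$R'_b(x)=\rho^{-1}\,1\{b\in\mathrm{kept}_{L_m}(x)\}\sum_aR_a(x).$$
By (2), both $R$ and $R'$ are level-$m$ weightings. Over all proposals there are $\exp(\widetilde O(\rho hm))$ witnesses, so Lemma 1 applies. An admissible proposal *passes* if every witness at every level satisfies
$$\hat\Psi(R)\le6\rho^2\hat\Psi(R')+10\rho^2\eta/m.\tag{4}$$

**Algorithm 1. Certify$(U,A,D,n)$**

1. If $n<C$, return $\hat\mu=0$ and $B=A$.
2. Choose $J$ and $H$ as in (1), and fit $\hat\mu$.
3. Use fresh probes to compute the $\hat e_a$ and $J^\circ$.
4. Draw the sets $S_m$ and make $2n$ fresh probes at each level.
5. Return $\hat\mu$ and the pattern $B$ of a passing proposal. If none passes, use the proposal whose lists are empty.

**Algorithm 2. InLAudit**

Set $A_0(x)=[K]$, $\Delta_j=2^{1-j}$ and $\Delta_*=\sqrt{C/T}$. For $j=0,1,\dots$, while $\Delta_j\ge\Delta_*$:

1. Set $n_j=\lceil C/(\Delta_*\Delta_j)\rceil\le T$ and $A\leftarrow A_j$.
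2. For $D=2^{\lceil\log_2K\rceil},\dots,2,1$:
   - While $U=\{x:|A(x)|>D/2\}$ has $P(U)\ge1/n_j$, call Certify with budget $\lfloor P(U)n_j\rfloor$. Record $\hat\mu_j=\hat\mu$ on $B$, and delete $B$ from $A$. In rounds with $x\notin U$, pull any arm of $A_j(x)$.
   - On the remaining set $U$, record $\hat\mu_j=0$ for the arms of $A(x)$ and set $A(x)=\varnothing$.
3. Set $A_{j+1}(x)=\{a\in A_j(x):\hat\mu_j(x,a)\ge\max_{b\in A_j(x)}\hat\mu_j(x,b)-\Delta_j/4\}$.

After the last stage, pull any surviving arm. Stop at round $T$.

## 5 Regret Analysis

The analysis of [1] takes the uniform offline error as an input. We instead bound the largest error over certified arms, averaged over contexts. A maximum over no arms is zero. The following proposition is proved in Appendix A.

**Proposition 1.** *Certify uses $\widetilde O(n)$ contexts from $\nu$. Its output always satisfies $\mathbb E|B(x)|\ge D/(32\log_2(8K))$, and w.h.p.*
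$$\mathbb E\max_{a\in B(x)}\epsilon_a(x)^2\lesssim C/n .$$

Our main result follows by elimination (Appendix C).

**Theorem 1.** *For i.i.d. contexts from a known distribution and any encoder class with parameters $M$ and $d$, InLAudit calls Certify $O(\ln^4T)$ times and satisfies*
$$\mathrm{Reg}_T=\widetilde O\Big(p^3\sqrt{T\big(M+K\min\{M,\sqrt d\}\big)}\Big).$$
*If the distribution is unknown but the net $\mathcal F_0$ is given, a variant satisfies $\mathrm{Reg}_T=\widetilde O(p^3\sqrt{KMT})$.*

The next theorem and the corollary below are proved in Appendix D.

**Theorem 2.** *For all $K\ge2$, $T\ge3$ and $1\le M\le d$, there are a known distribution $P$ and a class $\mathcal F$ of scalar encoders with $\ln|\mathcal F|\le M$ and $\dim\operatorname{span}\mathcal F\le d$, on which every algorithm has worst-case regret*
$$\widetilde\Omega\Big(\min\Big\{T,\sqrt{T\big(M+K\min\{M,\sqrt d\}\big)}\Big\}\Big).$$

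*Remark 1.* The term $M$ pays for learning the encoder and is not multiplied by $K$. Each arm adds $\min\{M,\sqrt d\}$, which pays for checking whether the fitted encoder has missed a feature that this arm uses.

**Corollary 1.** *Fix $p$. The following minimax rates hold for i.i.d. contexts, in the worst case over known context distributions and, in (a) and (b), over feature maps.*

*(a) For linear encoders on $\mathbb R^d$, and for kernel encoders $Q\phi$ of effective dimension at most $d$, the rate is $\widetilde\Theta\big(\min\{T,\sqrt{T(d+K\sqrt d)}\}\big)$.*

*(b) Suppose the eigenvalues of $\Sigma$ satisfy $\lambda_i\le i^{-\beta}$ for a fixed $\beta>1$. For kernel encoders and all $2\le K\le T^{(\beta-1)/(2\beta(\beta+1))}$, the rate is $\widetilde\Theta(T^{(\beta+2)/(2\beta+2)})$.*

*(c) Consider encoders computed by ReLU networks with inputs in $[0,1]^W$, a fixed number (at least two) of hidden layers, and at most $W$ nonzero parameters, each of magnitude at most $W$. The rate is $\widetilde\Theta(\min\{T,\sqrt{KWT}\})$. It is the same when $P$ is unknown.*

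*Remark 2.* Part (a) improves the bounds quoted in Sect. 1 by a factor $\min\{\sqrt K,d^{1/4}\}$. When $d\ge K^2$, it equals the rate available with known heads. Part (b) shows that polynomially many arms can cost no more than two in infinite dimension. Part (c) removes the term $K\sqrt T$ from the regression bound and shows that the remaining factor $\sqrt K$ is necessary.

## 6 Conclusion

For i.i.d. contexts from a known distribution and fixed latent dimension, we have determined the worst-case regret of neural-linear bandits, up to logarithms, in terms of metric entropy and effective dimension. We have not optimised the dependence on $p$. It remains open whether the $\sqrt d$ branch holds for unknown distributions, and when the offline phases can be made efficient.

## A Proof of Proposition 1

The case $n<C$ is immediate, so let $n\ge C$. Since $n\le P(U)T$, the net $\mathcal F_0$ has squared radius at most $M/n$ in $L_2(\nu)$. By (F1), w.h.p.
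$$\sum_a\mathbb E[1_{X_a}\epsilon_a^2]\lesssim D(M+Kp)/n.\tag{5}$$
Every $a\in J^\circ$ has $\hat e_a\le2\sum_{b\in J}\hat e_b/|J|$. Lemma 1(i), (1) and (5) therefore give $e_a\lesssim(M+Kp+K\tau)/(Hn)$ on $J^\circ$.

Write $g_L(x)=\sum_{b\in\mathrm{kept}_L(x)}\epsilon_b(x)^2$. Every list of length at most $l$, truthful or not, satisfies
$$\mathbb Eg_L\le\Gamma:=l\max_{a\in J^\circ}e_a\lesssim\rho^2(M+Kp+K\tau)/n.\tag{6}$$

**Lemma 2.** *(i) For every list $L$ and every $a\in J^\circ$, $\nu\{x\in X_a^\circ:a\notin B_L(x)\}\le\rho\alpha$.*

*(ii) For every $S\subseteq J^\circ$ there is a truthful list $L$ of at most $l$ arms of $S$ such that*
$$\epsilon_a(x)^2\le2\rho\,\big(1/T+g_L(x)\big)\qquad\text{for all $x$ and all }a\in B_L(x)\cap S.$$

*Proof.* (i) There are at most $\rho$ representatives, and each excludes a set of measure at most $\alpha$.

(ii) Start with the empty list. While $w_a$ is atypical for $(L,a)$ for some $a\in S$, append $(a,w_a)$. By (2), $w_a$ then stays typical, so no arm is repeated. Each step increases $\mathbb E|\mathrm{kept}_L(x)|$ by more than $\alpha$. This expectation is at most $\rho$, so there are at most $\rho/\alpha=l$ steps.

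At the end, $w_a$ is typical for each $a\in S$. Apply (2) to the scan that defines the representatives of $a$. For $a\in B_L(x)\cap S$,
$$w_aw_a^\top\preceq \frac I{2T}+\sum_{v\text{ representative}}vv^\top\preceq(1+\rho)V_L(x).$$
Finally, truthfulness and $\|u\|^2\le2$ give $u^\top V_Lu\le1/T+g_L$. ∎

**Coverage.** For every proposal and every $a\in J^\circ$, (1) and Lemmas 1 and 2(i) give
$$\nu\{a\in B(x)\}\ge\frac1{2H}-\frac1{8H}-\rho\alpha\log_2(2D)=\frac1{4H}.$$
Thus $\mathbb E|B(x)|\ge|J|/(8H)$, and the first claim follows from (1).

**Some proposal passes.** Assume (3). Take $L_m$ from Lemma 2(ii) with $S=S_m\cap J^\circ$. For any witness, the definition of $R'$ gives
$$\rho\,\Psi(R')=\sum_a\mathbb E[R_a\,g_{L_m}].\tag{7}$$
Since $R$ has size at most $\rho/m$, Lemma 2(ii) yields $\Psi(R)\le2\rho^2\big(\Psi(R')+1/(mT)\big)$. Applying (3) to both $R$ and $R'$ gives (4).

**Every passing proposal is accurate.** By (3) and (4), all witnesses of a passing proposal satisfy
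$$\Psi(R)\le18\rho^2\Psi(R')+34\rho^2\eta/m.\tag{8}$$

For each proposal, admissible or not, build a truthful list of all of $J^\circ$ as follows. At each step append the unused arm $a$ that maximises
$$\mathbb E\big[\epsilon_a(x)^2\,1\{\text{$a$ would be kept next in the scan on $B$ at $x$}\}\big].$$
Let $\psi_i$ be the maximum at step $i$, and let $Y_i$ be the set of contexts at which the $i$th arm is kept. The scan matrices only increase, so $\psi_1\ge\psi_2\ge\cdots$. By (2),
$$\sum_i1_{Y_i}\le\rho,\qquad \mathbb E\max_{a\in B(x)}\epsilon_a(x)^2\le\frac1T+\sum_i\psi_i.\tag{9}$$
For a fixed proposal, this construction does not depend on the sets $S_m$.

Consider $s=8hm\le|J^\circ|$, where $m$ is a power of two. By (1), $m\le D$, so $m$ is a level. Call $i\le s$ *good* if
$$\nu(Y_i)\le4\rho/s\qquad\text{and}\qquad\mathbb E[1_{Y_i}g_{L_m}]\le4\rho\Gamma/s .$$
By (6), (9) and Markov's inequality, at least $s/2=4hm$ indices are good. By Chernoff's bound, $S_m$ contains the arms of at least $h$ good indices, except with probability $e^{-h}$. There are at most $e^hT^{-c_1}$ proposals. Hence w.h.p. this holds for all proposals and all such $m$ simultaneously.

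Now suppose the proposal passes. Take the first $s$ entries as $L'$, and $h$ good arms in $S_m$ as $J'$. The resulting $R$ has size at most $\rho/(2m)$, so this is a witness. It has $\Psi(R)\ge h\psi_s$ and, by (7), $\Psi(R')\le\Gamma/(2m)$. Multiplying (8) by $8m$ gives
$$s\psi_s\lesssim\rho^2(\Gamma+\eta).$$

The first $\min\{h,|J^\circ|\}$ entries, all placed in $J'$, form a level-1 witness with $\Psi(R')\le\Gamma$. So $\sum_{i\le h}\psi_i\lesssim\rho^2(\Gamma+\eta)$ as well. By monotonicity,
$$\sum_i\psi_i\le8\sum_{i\le h}\psi_i+\sum_{s=8hm\le|J^\circ|}s\psi_s\lesssim\rho^2(\Gamma+\eta)\lesssim\frac{p^4M+p^5K\tau}{n}.$$
Together with (9), this proves the proposition. ∎

## B Proof of Lemma 1

We first show how to estimate many quadratic forms from one sample.

**Lemma 3.** *Let $Z$ have mean $\bar z$, with $\mathbb EZZ^\top\preceq vI$ and $\|Z\|^2\le b$. Fix at most $e^t$ operators $0\preceq G\preceq I$ with $\operatorname{tr}G\le\sigma$, where $t\ge1$. From $2n$ copies of $Z$, where $n\le T$, one can compute $\hat q_G$ such that w.h.p., for all these $G$,*
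$$|\hat q_G-\bar z^\top G\bar z|\le\frac14\bar z^\top G\bar z+\widetilde O\Big(\frac{v(\sqrt{t\sigma}+t)}n+\frac{tb}{n^2}\Big).$$

*Proof.* Let $\bar Z$ be the average of the first $n$ copies. Put $\xi=\bar Z-\bar z$ and $r^2=v/n+b/n^2$. We claim that for any $2e^t$ fixed Hilbert–Schmidt operators $F$, w.h.p. all of them satisfy
$$\|F\xi\|^2\lesssim(v/n)\|F\|_{\rm HS}^2+tr^2\|F\|_{\rm op}^2.\tag{10}$$

Let $Y_i=Z_i-Z_i'$ for an independent ghost sample. By (F4), w.h.p. $\|\sum_iY_iY_i^\top\|_{\rm op}\lesssim n^2r^2$. By Chernoff's bound and a union bound, w.h.p.
$$\sum_i\|FY_i\|^2\lesssim nv\|F\|_{\rm HS}^2+tb\|F\|_{\rm op}^2\qquad\text{for all }F.$$
The $Y_i$ are symmetric, so we may multiply them by independent signs $s_i$. Given the $Y_i$, the function $\|\sum_is_iFY_i\|$ is convex in the signs. Its Lipschitz constant is $\widetilde O(nr\|F\|_{\rm op})$, and its mean is at most $(\sum_i\|FY_i\|^2)^{1/2}$. Thus (F3) and a union bound prove (10) with $\xi-\xi'$ in place of $\xi$.

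For any $F$ chosen as a function of $\xi$, Markov's inequality gives $\|F\xi'\|^2\le2(v/n)\|F\|_{\rm HS}^2$ with conditional probability at least $1/2$. Removing the ghost sample therefore only enlarges the hidden factor and doubles the failure probability. This proves (10).

Apply (10) to $F=G$ and $F=(G\bar z)^\top$. Since $\|G\|_{\rm HS}^2\le\sigma$,
$$\|G\xi\|\lesssim\sqrt{v\sigma/n}+r\sqrt t,\qquad|\bar z^\top G\xi|\lesssim r\sqrt t\,\|G\bar z\|.$$
Let $\hat q_G$ be the median-of-means estimate of $\bar z^\top G\bar Z$ from the values $Z_i^\top G\bar Z$, $i>n$. Given $\bar Z$, their variance is at most $v\|G\bar Z\|^2$. By (F2) and a union bound,
$$|\hat q_G-\bar z^\top G\bar z|\lesssim\sqrt{tv/n}\,\|G\bar Z\|+|\bar z^\top G\xi|\lesssim r\sqrt t\,\|G\bar z\|+\frac{v\sqrt{t\sigma}}n+tr^2 .$$
The lemma follows from $\|G\bar z\|^2\le\bar z^\top G\bar z$ and the AM–GM inequality. If $n$ is too small for (F2), then $n\lesssim t$. In that case $\hat q_G=0$ suffices, because $\bar z^\top G\bar z\le v$. ∎

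We now prove Lemma 1. Fix a level $m$ and write $\gamma=\gamma_m$. Let $\mathcal O=\{x:|A(x)\cap S_m|>1/\gamma\}$. By Chernoff's bound, each fixed $x$ lies outside $\mathcal O$ w.h.p. By Fubini's theorem and Markov's inequality, w.h.p. $\nu(\mathcal O)\le T^{-c}$. We condition on this event. We will also use the Hilbert-space inequality
$$\big|\|y\|^2-\|z\|^2\big|\le\|z\|^2/10+11\|y-z\|^2.\tag{11}$$

**Case 1: $\tau=M+p$.** Take $X_a^\circ=X_a$. For each $a\in S_m$, fit $\tilde\mu_a$ separately by least squares over $\mathcal F_0\times\Theta$. By (F1), w.h.p.
$$\mathbb E\big[1_{X_a}(\tilde\mu_a-\mu(\cdot,a))^2\big]\lesssim\frac{\tau}{\gamma n}\lesssim\frac{D\tau}{mn}.\tag{12}$$
Substitute $\tilde\mu_a-\hat\mu(\cdot,a)$ for $\epsilon_a$ in the definitions of $e_a$ and $\Psi$. Part (i) follows from (11). Part (ii) follows by summing over at most $h$ arms, since $hD\lesssim\rho^3K$.

**Case 2: $\tau=\sqrt d$.** Put $\ell=8Hd$. For each arm, choose a solution of
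$$\Sigma_a=\frac In+\mathbb E[\omega_a\phi\phi^\top],\qquad\omega_a=1_{X_a}\min\Big\{1,\frac{\ell}{\phi^\top\Sigma_a^{-1}\phi}\Big\}.$$
To obtain one, iterate these equations from $\omega_a=1_{X_a}$. The iterates decrease, and their limit is a solution by dominated convergence.

Let $\phi_a=\Sigma_a^{-1/2}\phi$ and $X_a^\circ=\{\omega_a=1\}$. Since $n\,\mathbb E[\omega_a\phi\phi^\top]\preceq T\Sigma$, we have $\mathbb E[\omega_a\|\phi_a\|^2]\le d$. On $X_a\setminus X_a^\circ$ the integrand equals $\ell$. Hence $\nu(X_a\setminus X_a^\circ)\le1/(8H)$.

Write $\epsilon_a=\zeta_a^\top\phi$ with $\|\zeta_a\|\le2$. Put $z_a=\Sigma_a^{1/2}\zeta_a$, so that $\epsilon_a=z_a^\top\phi_a$. To each probe associate a vector $Z$ with one block per arm of $S_m$. If arm $a$ is selected with reward $y$, block $a$ is
$$\gamma^{-1}\omega_a(x)\,\big(y-\hat\mu(x,a)\big)\,\phi_a(x).$$
All other blocks are zero. The hypotheses of Lemma 3 hold with
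$$v=4/\gamma\lesssim D/m,\qquad b=4\ell/\gamma^2\lesssim HdD^2/m^2 .$$
The mean of block $a$ is $\bar z_a=z_a-\Sigma_a^{-1/2}\zeta_a/n-\mathbb E[1_{\mathcal O}\,\omega_a\epsilon_a\phi_a]$. Thus $\|\bar z_a-z_a\|\le3/\sqrt n$.

For a weighting $R$, let $G$ be block diagonal with blocks $\mathbb E[R_a\phi_a\phi_a^\top]$. Then
$$0\preceq G\preceq I,\qquad\Psi(R)=z^\top Gz,\qquad\operatorname{tr}G\le\ell\rho/m .$$
Moreover, $\|G^{1/2}(\bar z-z)\|^2\le9h/n\lesssim\rho^3K/(mn)$. By (11), it suffices to estimate $\bar z^\top G\bar z$ with relative error $1/4$ and the required additive error.

*Part (i).* Use the single block $G=\mathbb E[1_{X_a^\circ}\phi_a\phi_a^\top]$. Its trace is at most $d$, and the squared bias is at most $9/n$. Lemma 3 with $t\lesssim1$ gives additive error $\widetilde O(D\sqrt d/n+HdD^2/n^2)$. This is $\widetilde O(D\sqrt d/n)$, because $HD\le4K$ and $n\ge K\sqrt d$.

*Part (ii) for $m\le\sqrt d/\rho$.* Apply Lemma 3 with $t\lesssim\rho^4Hm$ and $\sigma=8Hd\rho/m$. Up to logarithms, the additive error is at most
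$$\frac1m\Big(\frac{\rho^{5/2}K\sqrt d}{n}+\frac{\rho^4Km}{n}+\frac{\rho^4K^2d}{n^2}\Big)\lesssim\frac{\rho^3K\sqrt d}{mn},$$
where we used $n\ge C\gtrsim\rho K\sqrt d$.

*Part (ii) for $m>\sqrt d/\rho$.* Use the estimate $\bar Z^\top G\bar Z$, and let $\xi=\bar Z-\bar z$. Fix $a$ and $x\in X_a^\circ$. The inner product of $\phi_a(x)$ with block $a$ of $Z$ has second moment at most $4\ell/\gamma$ and magnitude at most $2\ell/\gamma$. Also,
$$\frac{\ell}{\gamma n}\lesssim\frac{Kd}{mn}\le\frac{\rho K\sqrt d}n\lesssim1.$$
Bernstein's inequality therefore gives $(\phi_a(x)^\top\xi_a)^2\lesssim\rho K\sqrt d/n$ w.h.p.

By Fubini's theorem and Markov's inequality, w.h.p. this holds for every $a$ outside a set of contexts of measure $T^{-c}$. That set contributes negligibly, because the left side is always at most $4b\ell$, which is polynomial in $T$. Hence, simultaneously for all weightings,
$$\xi^\top G\xi\lesssim\frac\rho m\cdot\frac{\rho K\sqrt d}n .$$
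Inequality (11) completes the proof. ∎

## C Proof of Theorem 1

For the analysis, let all stages finish, even after round $T$.

**One stage.** Fix $j$ and $D$. The potential $\mathbb E_P[|A(x)|1_U]$ lies between $P(U)D/2$ and $P(U)D$. By Proposition 1, each call removes at least a $1/(32\log_2(8K))$ fraction of it. So there are $O(\ln^2T)$ calls for each pair $(j,D)$, and $O(\ln^4T)$ calls overall. Each call takes $\widetilde O(n_j)$ rounds in expectation, including those with $x\notin U$.

Let $F_j$ be the set of contexts where $|\hat\mu_j(x,a)-\mu(x,a)|>\Delta_j/8$ for some $a\in A_j(x)$. By Proposition 1 and Markov's inequality, one call contributes expected $P$-measure at most
$$P(U)\cdot\widetilde O\Big(\frac{C}{\lfloor P(U)n_j\rfloor\Delta_j^2}\Big)\lesssim\frac{C}{n_j\Delta_j^2}$$
to $F_j$. The contexts abandoned at each $D$ have measure below $1/n_j$. Hence $\mathbb E[P(F_j)]\lesssim\Delta_*/\Delta_j$.

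**Summing the regret.** By induction, if $x\notin F_0\cup\dots\cup F_{j-1}$, then $A_j(x)$ contains an optimal arm and all its arms have gap at most $\Delta_j$. The patterns $A_j$ are nested. So for every $x$, each arm of $A_j(x)$ has gap at most
$$\Delta_j+\sum_{i<j}\Delta_i1\{x\in F_i\}.$$
Each context is independent of the earlier rounds, and there are $O(\ln T)$ stages. Therefore
$$\mathrm{Reg}_T\lesssim T\Delta_*+\sum_j\big(n_j\Delta_j+T\Delta_j\,\mathbb E[P(F_j)]\big)\lesssim\sqrt{CT}.$$
Since $C\le2p^6(M+K\min\{M,\sqrt d\})$, the first claim follows.

**Unknown distribution.** Set $\tau=M+p$. Before each call, observe $\widetilde O(n_j)$ contexts. W.h.p. these either show that $P(U)\le4/n_j$, in which case we leave the loop, or give an estimate in $[P(U)/2,P(U)]$ that is at least $1/n_j$. Use that estimate to set the budget $n$. Raise the threshold in line 1 of Certify by a sufficiently large polylogarithmic factor.

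Within a call, observe $n$ extra contexts from $\nu$. Use their empirical law $\hat\nu$ in place of $\nu$ in every offline computation.

The probes and the fits $\hat\mu$ and $\tilde\mu_a$ do not depend on $\hat\nu$. For a fixed function $F$ with values in $[0,4]$, w.h.p. $\mathbb E_{\hat\nu}F\le2\mathbb E_\nu F+\widetilde O(1/n)$. Apply this to $D^{-1}\sum_a1_{X_a}\epsilon_a^2$ and to the integrands in (12). Then (5) and (12) hold under $\hat\nu$. These are the only properties of the fits used in Appendix A and in Case 1 of Appendix B. So Proposition 1 holds under $\hat\nu$.

Given $A$, the output $B$ is determined by $J^\circ$, the lists and the representatives. It therefore lies in a family of $\exp(\widetilde O(\rho^3K))$ patterns that does not depend on $\hat\nu$. Apply Chernoff's bound over this family to $\max_{a\in B(x)}\epsilon_a(x)^2$ and to $|B(x)|/D$. W.h.p., their means under $\nu$ and $\hat\nu$ agree up to a factor 2 and an additive $\widetilde O(\rho^3K/n)$.

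Both conclusions of Proposition 1 thus hold w.h.p. under $\nu$, with a larger constant in place of 32. Cap each loop at $O(\ln^2T)$ calls. The preceding argument gives regret $\widetilde O(\sqrt{CT})=\widetilde O(p^3\sqrt{KMT})$. ∎

## D Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *Let $1000\le K\le T$ and $k\ge c_0\ln T$ for a large constant $c_0$. Let $g_1,\dots,g_N$ take values in $[-1,1]$, with $P(g_i\ge\delta)\ge0.3$ for each $i$ and some $\delta>0$. Suppose that for every probability vector $\pi$, the function $g_\pi=\sum_i\pi_ig_i$ satisfies*
$$\mathbb E_P(g_\pi^2-2/k)_+\le T^{-2}+e^{-k/4}N\|\pi\|_2^2.\tag{13}$$
*Then every algorithm has regret $\Omega(\delta\min\{T,\sqrt{KkT}\})$ on some instance whose encoder is one of the $g_i$.*

*Proof.* Rewards are $\pm1$. In the null instance all heads are zero, and some arm $a$ is pulled at most $T/K$ times in expectation. Put
$$n=\lceil40T/K\rceil,\qquad\kappa^2=\min\{1/4,\ k/(1000n)\}.$$
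In the alternative, $i$ is uniform, $f_\star=g_i$ and $\theta_a=\kappa$. All other heads are zero. Stop both experiments when the algorithm chooses $a$ for the $(n+1)$st time, before it sees the reward.

Let $\Lambda_i$ be the likelihood ratio of instance $i$ to the null, and let $\pi\propto\Lambda$ be the posterior. By Jensen's inequality,
$$N\|\pi\|_2^2\le N^{-2}\sum_{i,j}(\Lambda_i/\Lambda_j)^2.$$
For a uniform sign $y$ and $|s|,|s'|\le\kappa\le1/2$,
$$\mathbb E\Big(\frac{1+ys}{1+ys'}\Big)^2=1-\frac{2(s-s')s'}{1-s'^2}+\frac{(s-s')^2(1+s'^2)}{(1-s'^2)^2}\le1+15\kappa^2.$$
Hence, under the null, $\mathbb E[N\|\pi\|_2^2]\le e^{15n\kappa^2}$ at every time.

A pull of $a$ contributes $-\frac12\ln(1-\kappa^2g_\pi(x_t)^2)\le\kappa^2g_\pi(x_t)^2$ to the Kullback–Leibler divergence from the null to the alternative. The context $x_t$ is independent of the current posterior. By the chain rule and (13), the total divergence is at most
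$$\kappa^2\big(2n/k+1/T+Te^{-k/4+15n\kappa^2}\big)\le1/200 .$$

By Markov's and Pinsker's inequalities, the alternative has more than $n$ pulls of $a$ with probability at most $1/40+1/20$. With probability at least $0.99$, at least $T/4$ rounds have $g_i(x_t)\ge\delta$. So with probability at least $0.9$, the gaps sum to at least $\kappa\delta(T/4-n)\ge\kappa\delta T/8$. ∎

**Proof of Theorem 2.** Two classical constructions [9] already have scalar encoders.

- One context and $f_\star=1$ give a $K$-armed bandit, with regret $\Omega(\min\{T,\sqrt{KT}\})$.
- Take $\lfloor M\rfloor$ equally likely one-hot contexts, all sign patterns as encoders, and one nonzero head. This gives $\lfloor M\rfloor$ independent two-armed problems, with regret $\Omega(\min\{T,\sqrt{MT}\})$.

Put $k=\lfloor\min\{M,\sqrt d,T\}\rfloor$. The two constructions prove the theorem unless $1000\le K\le T$ and $k\ge c_0\ln T$. In that case it suffices to apply Lemma 4 to at most $e^k$ linear functions on $\mathbb R^{k^2}$, with $1/\delta\lesssim1$.

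Let $P$ be uniform on polynomially many (in $T$) standard Gaussian points in $\mathbb R^{k^2}$. By the VC inequality, we may choose them so that every halfspace has $P$-measure within $T^{-3}$ of its Gaussian measure. For a sufficiently large $L=O(\ln T)$, Gaussian tails and a union bound let us also require that

- a uniform unit vector $w$ satisfies $\max_{x\in\operatorname{supp}P}|w^\top x|\le\sqrt L$ with probability at least $1/2$;
- $P(|v^\top x|>\sqrt L)\le T^{-2}$ for every unit vector $v$.

Draw $N=\lfloor e^k\rfloor$ independent unit vectors $w_i$ conditioned on the first event, and set $g_i(x)=w_i^\top x/\sqrt L$. Then $|g_i|\le1$, and $P(g_i\ge\delta)\ge0.3$ for $\delta=1/(2\sqrt L)$.

A cap $\{w:v^\top w>k^{-1/2}\}$ has uniform measure at most $e^{-k/2}$. By the VC inequality, we may therefore choose the $w_i$ so that the fraction of them in every such cap is at most
$$2e^{-k/2}+O(k/\sqrt N)\le e^{-k/4}/2.$$
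Take $v$ in the direction of $\bar w=\sum_i\pi_iw_i$. The Cauchy–Schwarz inequality gives
$$\|\bar w\|\le k^{-1/2}+\big(e^{-k/4}N\|\pi\|_2^2/2\big)^{1/2}.$$
Outside a set of measure $T^{-2}$ we have $g_\pi^2\le\|\bar w\|^2$, and $g_\pi^2\le1$ everywhere. This proves (13), and Lemma 4 completes the proof. ∎

**Proof of Corollary 1.** Lower bounds for $p=1$ extend to every $p$ by padding with zeros.

For kernel encoders, project each coordinate onto the top $k$ eigenfunctions. This loses at most $p\lambda_{k+1}$ in squared $L_2(P)$ norm and leaves a subset of a unit ball of dimension $pk$. Hence we may take
$$M=O(pk\ln T+pT\lambda_{k+1}).$$

(a) With $k=\lceil2d\rceil$ we have $\lambda_{k+1}\le1/T$, so $M=\widetilde O(pd)$ and Theorem 1 applies. All constructions in Theorem 2 are linear, so that theorem with $M=d$ gives the lower bound.

(b) With $k=\lfloor T^{1/(\beta+1)}\rfloor$ we have $M=\widetilde O(pk)$ and $d=O(T^{1/\beta})$. The condition on $K$ gives $K\sqrt d=O(k)$, so the regret is $\widetilde O(\sqrt{kT})$.

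For the lower bound, take $k$ equally likely one-hot contexts and $\phi(x)=k^{(1-\beta)/2}x$. The nonzero eigenvalues equal $k^{-\beta}$, and the class contains all sign patterns of amplitude $k^{-\beta/2}\ge\sqrt{k/T}$. The second classical construction gives $\Omega(\sqrt{kT})$.

(c) Discretising the nonzero parameters and enumerating their positions gives a uniform net with $M=O(W\ln(WT))$. The second claim of Theorem 1 gives the upper bound.

Both classical constructions are realisable by these networks, the second with $M$ of order $W$. They suffice unless $1000\le K\le T$ and $k:=\lfloor W/5\rfloor\ge c_0\ln T$. In that case, let $P$ be uniform on $\{0,1\}^k$, and let the $g_i$ be the $N=2^k-1$ nonconstant $\pm1$-valued parities.

Each parity is a sum of input bits followed by a piecewise linear function with $k$ pieces. It therefore needs two hidden layers and $4k+O(1)$ parameters, of magnitude at most $k$. The parities are orthonormal, so $\mathbb E_Pg_\pi^2=\|\pi\|_2^2$ and (13) holds. Lemma 4 with $\delta=1$ gives the lower bound. ∎
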